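# An Elementary Proof of the π-Limit Theorem for Deep Nonlinear ∞-Width Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The π-limit of Yang, Santacroce and Hu (2022) is an infinite-width limit of deep multi-layer perceptrons (MLPs) that learns features and can be computed efficiently. Its convergence proof encodes training as a Tensor Program, invokes the Master Theorem, and then identifies the limiting gradients in a Hilbert space. We give a short proof that needs none of these steps. By the chain rule, a network of any finite width already runs the limiting algorithm *exactly*, with Gaussian expectations replaced by sample averages. One law of large numbers, which we prove in full, then gives almost sure convergence. The proof covers the whole theorem and uses one derivative of the nonlinearity instead of two.

## 1 Introduction

Wide networks in the Neural Tangent Kernel regime (Jacot et al., 2018) keep their features fixed. Those in the μ-limit (Yang and Hu, 2020) learn features, but that limit is expensive to compute. Yang, Santacroce and Hu (2022), henceforth YSH, obtained a limit with both advantages by projecting gradients onto the column space of a fixed Gaussian matrix $\Omega\in\mathbb R^{n\times r}$. Their main theorem says that, as the width $n$ grows, the trained network converges almost surely to a deterministic network, the *π-limit*. This network is trained by *gradient concatenation*: each step appends rows to its matrices.

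The proof of this theorem (YSH, Appendix F), which is the only one we know of, has two stages. The first writes the training run, pseudoinverse included, as a Tensor Program, so that the Master Theorem (Yang, 2020) supplies some limit. The second shows that this limit is the claimed one. It interprets the limiting backpropagated signals as Fréchet derivatives on a space of random variables and applies a lemma on projected gradients there.

**Contributions** We show that the algorithm can be identified before any limit is taken. For every $n$ and every $\Omega$,

$$
\begin{array}{c}\text{width-}n\text{ MLP trained by}\\ \text{projected gradient descent}\end{array}
\quad=\quad
\begin{array}{c}\text{gradient concatenation, with expectations}\\ \text{replaced by averages over the rows of }\Omega.\end{array}
\tag{$\star$}
$$

This removes the second stage. It also reduces the first to the convergence of three fixed averages, whatever the depth and the training time: a kernel, its gradient, and a covariance matrix. The complete proof is in Appendices B.1 and B.2. It uses the chain rule, a fourth moment bound and dominated convergence. Appendix A records two by-products, one for relu and one on the rate of convergence.

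## 2 Why Does the Law of Large Numbers Not Apply Directly? An Example

Take one hidden layer with scalar input and output,

$$f(\xi)=n^{-1/2}v^\top\phi(\sqrt n\,u\,\xi),\qquad u,v\in\mathbb R^n .$$

Start from $v=0$ and $\sqrt n\,u=\Omega$, a vector of iid standard Gaussians $\omega_1,\dots,\omega_n$. Train by SGD on a loss $\mathcal L$, projecting the gradient of $u$ onto the line spanned by $\Omega$. Then at all times $\sqrt n\,u=c\,\Omega$ and $\sqrt n\,v=\sum_s a_s\phi(b_s\Omega)$ for some scalars $c,a_s,b_s$, so

$$f(\xi)=\sum_s a_s\cdot\frac1n\sum_{\alpha=1}^n\phi(\omega_\alpha b_s)\,\phi(\omega_\alpha c\,\xi). \tag{1}$$

Two obstacles prevent us from passing to the limit at once. First, $c$ is updated by an $n$-dimensional projection, whereas its claimed limit is updated by differentiating a Gaussian expectation. Second, $a_s,b_s,c$ depend on all of $\Omega$, so the summands in Eq. (1) are not independent.

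## 3 Solution: Differentiate Before Taking the Limit

We remove both obstacles in the example and then treat arbitrary depth.

### 3.1 Back to the 1-Hidden-Layer Example

Put $K_n(b,g)=\frac1n\sum_\alpha\phi(\omega_\alpha b)\phi(\omega_\alpha g)$ and $S_n=\frac1n\sum_\alpha\omega_\alpha^2$. The projection is $\Omega\Omega^\top/(nS_n)$, and the chain rule gives $\partial_c\mathcal L=n^{-1/2}\Omega^\top\nabla_u\mathcal L$. So the network and its projected update with learning rate $\eta$ are exactly

$$f(\xi)=\sum_s a_sK_n(b_s,c\,\xi),\qquad c\leftarrow c-\eta\,S_n^{-1}\partial_c\mathcal L .$$

This removes the first obstacle. For the second, note that $K_n$ and $S_n$ do not change during training. If $K_n$ and its derivative converge along *every* convergent sequence of arguments, it does not matter how the arguments depend on $\Omega$.

### 3.2 The π-Limit Theorem for Deep Networks

We recall the setting of YSH. An MLP $f:\mathbb R^d\to\mathbb R^{d_{\rm out}}$ with $L\ge1$ hidden layers of width $n$ computes

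$$h^1=\sqrt n\,w^1\xi,\qquad h^l=w^l\phi(h^{l-1})\quad(2\le l\le L),\qquad f(\xi)=n^{-1/2}w^{L+1}\phi(h^L),\tag{2}$$

where $\phi$ acts coordinatewise.

**π-Initialization** Fix $r\ge1$ and $M\ge0$, independent of $n$. A *collection* $\mathcal P$ consists of a matrix $A^1\in\mathbb R^{d\times r}$ and, for $2\le l\le L+1$, matrices $A^l,B^l$ with $M$ rows each. We write these rows as column vectors $a^l_s,b^l_s$. They lie in $\mathbb R^r$, except that $a_s^{L+1}\in\mathbb R^{d_{\rm out}}$. Given $\Omega\in\mathbb R^{n\times r}$, the *weights of $\mathcal P$* are

$$
w^1=\frac{\Omega A^{1\top}}{\sqrt n},\qquad
w^l=\frac1n\sum_s\Omega a^l_s\,\phi(\Omega b^l_s)^\top\quad(2\le l\le L),\qquad
w^{L+1}=\frac1{\sqrt n}\sum_s a^{L+1}_s\phi(\Omega b^{L+1}_s)^\top .
\tag{3}
$$

For each $n$, the rows $\omega_1,\dots,\omega_n$ of $\Omega$ are iid $\mathcal N(0,I_r)$. We assume nothing about the joint law of the matrices $\Omega$ at different widths.

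**π-SGD** A *training routine* consists of examples $(\xi_t,y_t)$, learning rates $\eta_t$, and a loss $\mathcal L(\cdot,y)$ that is continuously differentiable for each $y$. None of these depends on $n$. Let $\Pi_\Omega$ be the orthogonal projection onto the column space of $\Omega$. Step $t$ of π-SGD differentiates $\mathcal L=\mathcal L(f(\xi_t),y_t)$ and sets

$$w^l\leftarrow w^l-\eta_t\Pi_\Omega\nabla_{w^l}\mathcal L\quad(l\le L),\qquad w^{L+1}\leftarrow w^{L+1}-\eta_t\nabla_{w^{L+1}}\mathcal L .$$

We write $f_T$ for the network after $T$ steps, started from the weights of a collection $\mathcal P_0$.

**π-Limit** The V-transform is defined by $\mathcal V_\phi(\mathbb EXY,\mathbb EX^2,\mathbb EY^2)=\mathbb E\,\phi(X)\phi(Y)$ for centered jointly Gaussian $X,Y$. Set $\mathring f^{\mathcal P}(\xi)=g^{L+1}$, where

$$g^1=A^{1\top}\xi,\qquad g^l=\sum_s\mathcal V_\phi\big(b^l_s\cdot g^{l-1},\,\|b^l_s\|^2,\,\|g^{l-1}\|^2\big)\,a^l_s\quad(2\le l\le L+1).\tag{4}$$

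With $\mathcal L=\mathcal L(\mathring f^{\mathcal P_t}(\xi_t),y_t)$, gradient concatenation turns $\mathcal P_t$ into $\mathcal P_{t+1}$ by

$$A^1\leftarrow A^1-\eta_t\nabla_{A^1}\mathcal L,\qquad A^l\leftarrow\operatorname{append}(A^l,-\eta_t\nabla_{g^l}\mathcal L),\qquad B^l\leftarrow\operatorname{append}(B^l,g^{l-1})\tag{5}$$

for $2\le l\le L+1$, where *append* adds one row.

**Theorem 3.1** (π-Limit, Forward and Backward Pass)**.** *Let $\phi$ be continuously differentiable, with $\phi'$ polynomially bounded. There is an event of probability one on which, for every $\mathcal P_0$, every training routine, every $T\ge0$ and every $\xi\in\mathbb R^d$,*

$$f_T(\xi)\to\mathring f^{\mathcal P_T}(\xi)\qquad\text{as }n\to\infty .$$

YSH assume that $\phi''$ is polynomially bounded, which implies our hypothesis by the mean value theorem. Theorem 3.1 therefore contains their Theorem 3.5. The case $T=0$ is their Theorem 3.4, and the example of Section 2 is their Theorem 3.2.

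#### 3.2.1 One Recursion for Every Width

For a function $G$ on $\mathbb R^r$, write

$$\mathbb E_nG=\frac1n\sum_{\alpha=1}^nG(\omega_\alpha),\qquad \mathbb E_\infty G=\mathbb E_{\omega\sim\mathcal N(0,I_r)}G(\omega).$$

For $n\in\{1,2,\dots,\infty\}$ and $b,g\in\mathbb R^r$, our three averages are

$$
K_n(b,g)=\mathbb E_n\big[\phi(\omega\cdot b)\phi(\omega\cdot g)\big],\qquad
K'_n(b,g)=\mathbb E_n\big[\phi(\omega\cdot b)\phi'(\omega\cdot g)\,\omega\big],\qquad
S_n=\mathbb E_n\big[\omega\omega^\top\big].
\tag{6}
$$

Under the hypothesis of Theorem 3.1, the integrands are continuous and polynomially bounded in $(b,g,\omega)$. In particular $K'_n=\nabla_gK_n$, by dominated convergence when $n=\infty$.

**Definition 3.2** ($n$-Step)**.** Given $(\xi,y,\eta)$, the *$n$-step* updates a collection $\mathcal P$ as follows. The forward pass computes

$$g^1=A^{1\top}\xi,\qquad g^l=\sum_sK_n(b^l_s,g^{l-1})\,a^l_s\qquad(l=2,\dots,L+1).\tag{7}$$

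The backward pass computes the gradients $\delta^l=\nabla_{g^l}\mathcal L(g^{L+1},y)$ by the chain rule:

$$\delta^{L+1}=\nabla\mathcal L(g^{L+1},y),\qquad \delta^{l-1}=\sum_s(a^l_s\cdot\delta^l)\,K'_n(b^l_s,g^{l-1})\qquad(l=L+1,\dots,2).\tag{8}$$

With $S_n^+$ the pseudoinverse of $S_n$, put

$$p^l=-\eta\,S_n^+\delta^l\quad(l\le L),\qquad p^{L+1}=-\eta\,\delta^{L+1}.\tag{9}$$

Finally, add $\xi\,p^{1\top}$ to $A^1$ and, for each $l\ge2$, append $p^l$ to $A^l$ and $g^{l-1}$ to $B^l$.

**The ∞-step is gradient concatenation.** Indeed, $K_\infty(b,g)=\mathcal V_\phi(b\cdot g,\|b\|^2,\|g\|^2)$, so Eq. (7) becomes Eq. (4). Since $S_\infty=I$ and $\nabla_{A^1}\mathcal L=\xi\,\delta^{1\top}$, the update becomes Eq. (5).

The theorem follows from two lemmas. The first is deterministic and makes $(\star)$ precise.

**Lemma 3.3** (The $n$-Step Is π-SGD)**.** *Let $n<\infty$ and let $\Omega\in\mathbb R^{n\times r}$ be any matrix. The network with the weights of $\mathcal P$ outputs the vector $g^{L+1}$ of Eq. (7). One step of π-SGD turns these weights into the weights of the collection produced by the $n$-step.*

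The second is a classical kind of statement and does not involve networks.

**Lemma 3.4** (Law of Large Numbers with a Moving Parameter)**.** *Let $F:\mathbb R^m\times\mathbb R^r\to\mathbb R$ be continuous and polynomially bounded. There is an event of probability one on which, for every convergent sequence $z_n\to z$ in $\mathbb R^m$,*

$$\mathbb E_nF(z_n,\cdot)\to\mathbb E_\infty F(z,\cdot).$$

## 4 Related Works

The closest work is YSH, to whom the construction and the theorem are due. They note that the finite network keeps the form (3) for some random collection (their Appendix D). They also write out its forward pass and the projection (their Eqs. (17)–(20)). The idea that a projected gradient is a gradient in the coefficients is theirs too (their Section 3.1.1 and Lemma F.1), but their proof applies it after the limit. We apply it at finite width, with the correction $S_n^+$, and obtain a closed recursion for the random collection. Their program has no matrix multiplication instructions, so it uses only part of the Master Theorem. Lemma 3.4 takes the place of that part.

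Lemma 3.4 is a form of the uniform law of large numbers (Jennrich, 1969), and we claim no novelty for it. Its proof combines Cantelli's fourth moment argument with the device of taking suprema over small balls, which goes back to Wald (1949).

The function $K_n$ is a random feature kernel (Rahimi and Recht, 2007). Sriperumbudur and Szabó (2015) study the uniform convergence of such kernels and their derivatives in the Fourier case. Appending one term per example is the usual form of SGD for kernel machines (Kivinen et al., 2004).

Related arguments have been used for other width limits. Golikov (2020) derives a discrete-time mean field limit for one hidden layer from the continuity of a single training step. Littwin et al. (2021) study gradient flow through a finite bottleneck using the convergence of a tangent kernel and its derivative. Dandi et al. (2026) pass random feature kernels to the limit layer by layer in a spectral learning procedure. Quantitative versions of Tensor Programs appear in Agazzi et al. (2026) and in arXiv:2612.37191.

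## 5 Conclusion

A π-network depends on its width and its random initialization only through $K_n$, $K_n'$ and $S_n$. Training is a finite computation with these three objects, and the π-limit is the same computation with their expectations. The argument relies on all preactivations staying in one subspace of fixed dimension. It does not address the deep μ-limit, or limits in which $r$ or $T$ grows with $n$.

## A Two Extensions

Neither statement below is needed for Theorem 3.1. Both are proved in Appendix B.3.

### A.1 Relu

The experiments of YSH use relu, which their smoothness assumption excludes. For relu, we define π-SGD by backpropagation with $\phi'(x)=\mathbf 1_{x>0}$.

**Theorem A.1** (π-Limit for Relu)**.** *Let $\phi(x)=\max(x,0)$. The conclusion of Theorem 3.1 holds whenever the vectors $g^1,\dots,g^L$ of Eq. (4), computed from $\mathcal P_t$ and $\xi_t$, are nonzero for every $t<T$.*

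### A.2 Rate of Convergence

YSH observe errors of order $n^{-1/2}$ numerically (their Figs. 10 and 11).

**Theorem A.2** (Rate)**.** *Suppose that $\phi$ has a polynomially bounded second derivative and that each $\nabla\mathcal L(\cdot,y)$ is locally Lipschitz. For fixed $\mathcal P_0$, training routine, $T$ and $\xi$, the sequence $\sqrt n\,\big(f_T(\xi)-\mathring f^{\mathcal P_T}(\xi)\big)$ is bounded in probability.*

## B Proofs

### B.1 Form of the Finite-Width Dynamics

*Proof of Lemma 3.3.*

**Forward Pass** By Eqs. (2) and (3), $h^1=\Omega g^1$. Since $\frac1n\phi(\Omega b)^\top\phi(\Omega g)=K_n(b,g)$, every $g\in\mathbb R^r$ satisfies

$$
w^l\phi(\Omega g)=\Omega\sum_sK_n(b^l_s,g)\,a^l_s\quad(2\le l\le L),\qquad
n^{-1/2}w^{L+1}\phi(\Omega g)=\sum_sK_n(b^{L+1}_s,g)\,a^{L+1}_s .
\tag{10}
$$

Hence $h^l=\Omega g^l$ for all $l\le L$, and $f(\xi)=g^{L+1}$.

**Backward Pass** Fix $l\le L$, and let $\Lambda(h)$ be the loss obtained by running Eq. (2) onward from $h^l=h$. Because Eq. (10) holds for every $g$, the loss obtained by running Eq. (7) onward from $g^l=g$ is $\Lambda(\Omega g)$. The chain rule gives

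$$\delta^l=\Omega^\top\nabla_{h^l}\mathcal L .\tag{11}$$

As $\Pi_\Omega=\Omega(\Omega^\top\Omega)^+\Omega^\top=\frac1n\Omega S_n^+\Omega^\top$, it follows that

$$-\eta\,\Pi_\Omega\nabla_{h^l}\mathcal L=\tfrac1n\,\Omega p^l .$$

By Eq. (2), the gradients of the input, hidden and output weights are respectively $\sqrt n\,(\nabla_{h^1}\mathcal L)\,\xi^\top$, $(\nabla_{h^l}\mathcal L)\,\phi(h^{l-1})^\top$ and $n^{-1/2}\delta^{L+1}\phi(h^L)^\top$. The π-SGD increments are therefore

$$\Delta w^1=\frac{\Omega p^1\xi^\top}{\sqrt n},\qquad \Delta w^l=\frac1n\,\Omega p^l\,\phi(\Omega g^{l-1})^\top,\qquad \Delta w^{L+1}=\frac1{\sqrt n}\,p^{L+1}\phi(\Omega g^L)^\top .$$

Compare with Eq. (3). The first increment adds $\xi\,p^{1\top}$ to $A^1$. Each of the others adds one summand, with $(a^l_s,b^l_s)=(p^l,g^{l-1})$. This is the $n$-step. ∎

### B.2 Almost Sure Convergence

*Proof of Lemma 3.4.* First let $G:\mathbb R^r\to\mathbb R$ be measurable and polynomially bounded, and let $\mu_k$ be the $k$th central moment of $G(\omega)$. Independence of the rows gives

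$$\mathbb E\,(\mathbb E_nG-\mathbb E_\infty G)^4=\frac{n\mu_4+3n(n-1)\mu_2^2}{n^4}\le\frac{3\mu_4}{n^2}.$$

So $\sum_n(\mathbb E_nG-\mathbb E_\infty G)^4$ has finite expectation, and $\mathbb E_nG\to\mathbb E_\infty G$ almost surely.

For an open ball $U\subset\mathbb R^m$ with rational center and radius, put $G_U(\omega)=\sup_{z\in U}F(z,\omega)$. This function is polynomially bounded and lower semicontinuous, hence measurable. There are countably many such balls, so with probability one $\mathbb E_nG_U\to\mathbb E_\infty G_U$ for all of them.

On this event, let $z_n\to z$. Any such ball $U$ containing $z$ contains $z_n$ for large $n$, so

$$\limsup_n\mathbb E_nF(z_n,\cdot)\le\lim_n\mathbb E_nG_U=\mathbb E_\infty G_U .$$

Let $U$ shrink to $z$. Then $G_U\to F(z,\cdot)$ pointwise by continuity, under a common polynomial bound. By dominated convergence, the right side tends to $\mathbb E_\infty F(z,\cdot)$. The same argument for $-F$ gives the matching lower bound. ∎

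*Proof of Theorem 3.1.* Apply Lemma 3.4, with $z=(b,g)$, to each coordinate of the three integrands in Eq. (6). We obtain an event of probability one on which $S_n\to I$ and

$$K_n(b_n,g_n)\to K_\infty(b,g),\qquad K'_n(b_n,g_n)\to K'_\infty(b,g)\qquad\text{whenever }(b_n,g_n)\to(b,g).\tag{12}$$

Fix an outcome in this event. Then $S_n$ is invertible for large $n$, and $S_n^+\to I$. The rest of the proof is deterministic.

Let $\mathcal P^{(n)}_t$ be the collection obtained from $\mathcal P_0$ by the first $t$ $n$-steps of the training routine. Its matrices have sizes independent of $n$, and $\mathcal P_t^{(\infty)}=\mathcal P_t$. We show by induction that $\mathcal P_t^{(n)}\to\mathcal P_t$. This is trivial for $t=0$. If it holds at time $t$, the following quantities converge in turn to their values at $n=\infty$:

1. For any input, the vectors $g^1,\dots,g^{L+1}$, by Eqs. (7) and (12).
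2. For the example $(\xi_t,y_t)$, the vectors $\delta^{L+1},\dots,\delta^1$, by continuity of $\nabla\mathcal L(\cdot,y_t)$ and Eqs. (8) and (12).
3. The vectors $p^l$, by Eq. (9) and $S_n^+\to I$.

Hence $\mathcal P^{(n)}_{t+1}\to\mathcal P_{t+1}$, which completes the induction.

By Lemma 3.3, $f_T(\xi)$ is the vector $g^{L+1}$ computed by Eq. (7) from $\mathcal P_T^{(n)}$ and $\xi$. By item 1 at time $T$, it converges to $\mathring f^{\mathcal P_T}(\xi)$. ∎

### B.3 The Extensions

*Proof of Theorem A.1.* Smoothness of $\phi$ was used in three places, which we treat in turn.

First, it gave $K_\infty'=\nabla_gK_\infty$. This remains true at $g\ne0$ by dominated convergence, since relu is Lipschitz and $\omega\cdot g\neq0$ almost surely.

Second, it gave Eq. (11). For backpropagated gradients we prove that identity by downward induction. If $l=L+1$, or if $2\le l\le L$ and Eq. (11) holds at layer $l$, then Eq. (3) gives

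$$\nabla_{h^{l-1}}\mathcal L=\phi'(\Omega g^{l-1})\odot\frac1n\sum_s(a^l_s\cdot\delta^l)\,\phi(\Omega b^l_s),$$

where $\odot$ is the coordinatewise product. Multiplying by $\Omega^\top$ yields $\delta^{l-1}$ as defined by Eq. (8).

Third, it gave the convergence of $K_n'$ in Eq. (12), which is now needed only when $g\ne0$. For integers $j\ge1$, put $\psi_j(x)=\min(1,\max(0,jx))$ and $\chi_j(x)=\max(0,1-j|x|)$, so that $|\phi'-\psi_j|\le\chi_j$. Apply Lemma 3.4 to the countably many continuous integrands $\phi(\omega\cdot b)\psi_j(\omega\cdot g)\,\omega$ and $|\phi(\omega\cdot b)|\,\chi_j(\omega\cdot g)\|\omega\|$. Almost surely, for every $j$ and every sequence $(b_n,g_n)\to(b,g)$,

$$\limsup_n\|K'_n(b_n,g_n)-K'_\infty(b,g)\|\le2\,\mathbb E_\infty\big[\,|\phi(\omega\cdot b)|\,\chi_j(\omega\cdot g)\,\|\omega\|\,\big].$$

For $g\ne0$, the right side tends to $0$ as $j\to\infty$ by dominated convergence. The induction of Appendix B.2 now applies up to time $T$. ∎

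*Proof of Theorem A.2.* Say that a random sequence $z_n$ converges *fast* to a constant $z$ if $\sqrt n\,(z_n-z)$ is bounded in probability. Let $F$ be a coordinate of an integrand in Eq. (6), and fix $z$. Now $\nabla_zF$ is polynomially bounded. By the mean value theorem there is a polynomial $G$ such that, whenever $\|z_n-z\|\le1$,

$$|\mathbb E_nF(z_n,\cdot)-\mathbb E_\infty F(z,\cdot)|\le\|z_n-z\|\,\mathbb E_nG+|\mathbb E_nF(z,\cdot)-\mathbb E_\infty F(z,\cdot)| .$$

Here $\mathbb E_nG$ converges almost surely, and the last term has mean square $O(1/n)$. So Eq. (12) holds with fast convergence in both its hypothesis and its conclusion, and $S_n\to I$ fast.

The remaining operations of an $n$-step are sums, products, $\nabla\mathcal L(\cdot,y_t)$ and inversion near $I$. These are locally Lipschitz, so they preserve fast convergence. The induction of Appendix B.2 therefore holds with fast convergence throughout. ∎
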